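# Dimension-Free Certification of the Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A propensity score model is calibrated if, among units with a given fitted score, the treated fraction equals that score. Calibration can be tested in one dimension, but it is only a necessary condition for correct specification. This paper proves a converse. If the covariates are Gaussian and the true log-odds are concave or convex, the mean squared error of any nondegenerate linear Logit model is at most a constant times its Kolmogorov–Smirnov calibration error. The constant does not depend on the number of covariates, and no smoothness, sparsity or overlap is assumed. For log-concave covariates, under a moment condition on overlap, five balance conditions play the same role. It follows that a calibration test detects all such alternatives at the rate $n^{-1/4}$. This rate is minimax optimal once the dimension exceeds a multiple of $\log^2 n$. For the Probit model, no test has a dimension-free rate. We also obtain confidence intervals for the average treatment effect whose validity requires no convergence rate for the fitted models.

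## 1 Introduction

Since Rosenbaum and Rubin (1983), much of causal inference from observational data has rested on an estimate of the propensity score $p(x)$, the probability of treatment given covariates. Weighting estimators inherit the errors of this estimate. Doubly robust estimators are usually justified by assuming that it converges faster than $n^{-1/4}$, see e.g. Chernozhukov et al. (2018). With many covariates, the estimate is typically a Logit or Probit fit $q$ with a linear index.

Shaikh et al. (2009) and Sant'Anna and Song (2019) check such a fit through the calibration restriction $\mathbb E[D\mid q(X)]=q(X)$, where $D$ is the treatment indicator. The restriction involves a single conditioning variable, whatever the dimension $d$ of $X$. The price, which both papers point out, is that a calibrated score can be wrong. Rejection discredits a model, but a researcher also needs to know that a model which passes is close to the truth.

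In this paper we prove that implication for a large nonparametric class. For Gaussian covariates, any $p$ with concave or convex log-odds, and any linear Logit model $q$ with a nondegenerate index,
$$
\mathbb E\big[(p(X)-q(X))^2\big]\le C\sup_{u}\big|\mathbb E[(D-q(X))1\{q(X)\le u\}]\big| , \tag{1.1}
$$
with $C$ free of $d$. The right side measures the violation of the restriction tested by Sant'Anna and Song (2019), and can be estimated at the rate $n^{-1/2}$. The left side concerns a function that generally cannot be estimated. The class allows arbitrary convex eligibility regions, and learning a convex set takes $2^{\Omega(\sqrt d)}$ observations (Klivans et al., 2008). We derive (1.1) from a result for general log-concave populations, in which five balance conditions replace calibration.

Inequality (1.1) yields a test that detects the whole class at the rate $n^{-1/4}$, and we prove that this rate is optimal. The link function matters. For the Probit model we show that every test needs a sample of order at least $\sqrt d$, up to a logarithm, even against alternatives at a fixed distance. The inequality also bounds the bias of the doubly robust estimator by observable calibration statistics. For this class, that answers the question of inference after model selection which Sant'Anna and Song (2019) left open.

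Existing tests give different guarantees. Those of Escanciano (2006) and Sant'Anna and Song (2020) are consistent against fixed alternatives in fixed dimension. Janková et al. (2020) and Tan et al. (2026) allow many covariates. As far as we know, none has a detection rate that is both uniform over a nonparametric class of $d$-variate alternatives and free of $d$. The nearest shape-constrained result is that of De et al. (2023), who show that detecting a convex truncation of a Gaussian law takes order $d$ observations. Ebrahim et al. (2026) show that tests based on fitted risks have trivial power against $n^{-1/2}$ departures orthogonal to functions of the score. There is no conflict, since (1.1) exploits a second-order effect.

Our results also bear on the validation of nuisance estimates. Without assumptions, confidence intervals for $p(X)$ cannot shrink (Barber, 2020). Aronow and Lopatto (2026) construct adaptive confidence sets under smoothness. The tests of Liu et al. (2024) can refute a rate condition but not confirm it, and Chernozhukov and Shi (2026) treat the remaining error as a sensitivity parameter. Van der Laan et al. (2024) use calibration to relax rate conditions, while still assuming that one nuisance estimate converges quickly.

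Several ideas we use have earlier sources. Chesher (1984) detects neglected heterogeneity through its second-order effect, and Lewbel (2000) weights by the conditional density of one regressor. The rate $n^{-1/4}$ is familiar from regression with a known error variance (Li, 1989; Ingster et al., 2010). Here the shape of the logistic link takes the place of that knowledge. Our lower bound adapts the random convex body of Nazarov (2003), as used for testing by Chen et al. (2017). To our knowledge, (1.1) and the argument behind it are new.

The results concern rates. The test has explicit critical values, but the constant that our proof gives in (1.1) is far too large for numerical use.

Section 2 sets out the framework and the two main inequalities. Section 3 treats size, power, lower bounds and treatment effects. Section 4 illustrates the role of the assumptions, and Section 5 concludes. Proofs are in Appendix A.

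## 2 Testing Framework

### 2.1 Background

Let $D\in\{0,1\}$, $X\in\mathbb R^d$ and $p(x)=\mathbb P(D=1\mid X=x)$. Write $\|g\|^2=\mathbb E[g(X)^2]$, and let $\Lambda$ and $\Phi$ be the logistic and standard normal distribution functions. A linear Logit model is a function $q=\Lambda\circ\eta$ with $\eta$ affine, and $\mathcal L$ is the set of these models. The calibration error of $q$ is
$$
\delta(p,q)=\sup_{u\in[0,1]}\big|\mathbb E[(p(X)-q(X))1\{q(X)\le u\}]\big| .
$$

We say that $p$ has *concave log-odds* if $p=\Lambda\circ f$ for a concave Borel function $f:\mathbb R^d\to[-\infty,\infty)$. It has *convex log-odds* if $1-p$ has concave log-odds. Let $\mathcal S$ be the union of the two classes.

**Assumption 2.1.** $p\in\mathcal S$.

The researcher need not know which case holds. The class contains $\mathcal L$, so it covers omitted covariates and failures of sparsity. It also covers the following sources of nonlinearity, where the $\eta_j$ are any number of affine functions.

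- *Pooled controls.* If treatment is one option in a multinomial Logit model and the others form the control group, then $f=\eta_0-\log\sum_{j\ge1}e^{\eta_j}$.
- *Selection in stages.* If $p=\prod_j\Lambda(\eta_j)$, then $1/p-1$ is a sum of exponentials of affine functions, so $f$ is concave.
- *Eligibility rules.* Multiplying $p$ by the indicator of a closed convex set preserves concavity of $f$.

### 2.2 Balance and calibration as certificates

Fix $q=\Lambda\circ\eta$ with $\eta$ nonconstant. Choose any $\gamma\in\mathbb R^d$ such that $\eta(x+s\gamma)=\eta(x)+s$. Let $V$ be a random vector representing the population on which the model is to be judged. It is *log-concave* if it has a log-concave density on an affine subspace.

**Assumption 2.2.** $V$ is log-concave and $|\eta(V)|\le L$ a.s. In the concave case $\mathbb E[(1-p(V))^{-2}]\le B$. In the convex case $\mathbb E[p(V)^{-2}]\le B$.

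Define
$$
b(s)=\mathbb E\left[\frac{p-q}{q(1-q)}(V+s\gamma)\right].
$$

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold. There are constants $s_0$ and $C$, depending only on $L$ and $B$, such that for every $s\ge s_0$,*
$$
\mathbb E\big[(p(V)-q(V))^2\big]\le C\max_{j\in\{-2,-1,0,1,2\}}|b(js)| .
$$

Each $b(s)$ is an inverse probability weighted balance contrast. Suppose that $X$ has a positive log-concave density $h$, and let $V$ be $X$ conditioned on $|\eta(X)|\le L$, the usual trimmed population. Then
$$
b(s)=\mathbb E\left[\left(\frac{D}{q(X)}-\frac{1-D}{1-q(X)}\right)w_s(X)\right],
\qquad
w_s(x)=\frac{h(x-s\gamma)\,1\{|\eta(x)-s|\le L\}}{h(x)\,\mathbb P(|\eta(X)|\le L)} .
$$
If $\gamma$ lies along a coordinate axis, $h(x-s\gamma)/h(x)$ involves only the conditional density of that covariate given the others. The law of the others may be unknown. When the weights are known and have bounded second moments, five sample means bound the mean squared error of $q$, up to a term of order $n^{-1/2}$.

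For Gaussian covariates, the weights, the trimming and the overlap condition can all be removed.

**Assumption 2.3.** $X$ is Gaussian, with arbitrary mean and covariance. For some $K\ge1$, $|\mathbb E\eta(X)|\le K$ and $K^{-2}\le\operatorname{Var}\eta(X)\le K^2$.

**Theorem 2.** *Let Assumptions 2.1 and 2.3 hold. There is a constant $C$, depending only on $K$, such that*
$$
\|p-q\|^2\le C\,\delta(p,q) \tag{2.1}
$$
*and*
$$
\left\|\frac{p-q}{q(1-q)}\right\|^2\le C\,\delta(p,q)+\left|\mathbb E\left[\frac{D-q(X)}{q(X)^2(1-q(X))^2}\right]\right| . \tag{2.2}
$$

The coefficients of $q$ need not be pseudo-true values, and $q$ need not be close to $p$. Under unconfoundedness, the norm in (2.2) bounds the bias of inverse probability weighting for every outcome in $[0,1]$.

**Remark 1.** The shape restriction may hold only approximately. Applying (2.1) to $p'\in\mathcal S$ and using the triangle inequality gives, for every $p$,
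$$
\|p-q\|^2\le C\Big\{\delta(p,q)+\inf_{p'\in\mathcal S}\mathbb E|p(X)-p'(X)|\Big\}.
$$

**Remark 2.** Theorem 2 also applies to the original projection-based test of Sant'Anna and Song (2019), with $d$ fixed. Let $q$ be the population maximum likelihood fit, and suppose that its index $T=\eta(X)$ is nonconstant. Since $\mathbb E[X\mid T]$ is affine, the drift in their Theorem 2 vanishes only if $\mathbb E[p-q\mid T]=\Lambda'(T)(a_1+a_2T)$ for some $a_1,a_2$. The likelihood equations make the left side orthogonal to $a_1+a_2T$, so $a_1=a_2=0$. Then $\delta(p,q)=0$, and hence $p=q$.

### 2.3 Calibration-based specification tests

Suppose that a training sample has produced an affine index $\tilde\eta$, by any method of estimation or covariate selection. Let $\{(D_i,X_i)\}_{i=1}^n$ be an independent random sample. As in Platt (1999), we allow the index to be recentred and rescaled:
$$
q_\vartheta=\Lambda(\vartheta_1+\vartheta_2\tilde\eta),\qquad \vartheta\in\Theta=[-1,1]\times[1/2,2].
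$$
The test statistic is
$$
KS_n=\min_{\vartheta\in\Theta}\ \sup_{u}\left|\frac1{\sqrt n}\sum_{i=1}^n\big(D_i-q_\vartheta(X_i)\big)1\{q_\vartheta(X_i)\le u\}\right| ,
$$
and $\hat q$ denotes $q_\vartheta$ at a minimizer. We reject $H_0:p\in\mathcal L$ at level $\alpha$ when $KS_n>c_\alpha=\sqrt{\log(2/\alpha)/2}$. The procedure does not use the mean or covariance of $X$.

## 3 Asymptotic theory

Probabilities in Theorems 3, 4 and 6 are conditional on the training sample. These three theorems hold for every $n$ and $d$, so $d$ may grow at any rate.

### 3.1 Behavior under the null

**Theorem 3.** *Let Assumption 2.3 hold for $\tilde\eta$. Suppose that $p=\Lambda\circ\eta^*$ with $\eta^*$ affine, and that $r_n=\|\tilde\eta-\eta^*\|\le 1/(2K^2)$. Then, for all $x>0$,*
$$
\mathbb P\big(KS_n>x+\sqrt n\,r_n^2/20\big)\le2e^{-2x^2}.
$$

The asymptotic size is therefore at most $\alpha$ whenever $r_n=o_p(n^{-1/4})$.

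### 3.2 Power

#### 3.2.1 Uniform power

**Theorem 4.** *Let Assumption 2.1 hold, and let Assumption 2.3 hold for $\tilde\eta$. There is a constant $C$, depending only on $K$, such that for all $x>0$, with probability at least $1-4e^{-2x^2}$,*
$$
\|p-\hat q\|^2\le\frac{C(KS_n+3x)}{\sqrt n}. \tag{3.1}
$$
*In particular, the test rejects with at least this probability whenever $\inf_{q\in\mathcal L}\|p-q\|^2>C(c_\alpha+3x)/\sqrt n$.*

Theorems 3 and 4 together make the $n^{-1/4}$ rate testable. A correct model estimated faster than this rate passes, and a fit that passes is within a multiple of this rate of the truth. By a union bound, (3.1) holds simultaneously for $M$ trained candidates with probability at least $1-4Me^{-2x^2}$. One may therefore search among them until one passes.

#### 3.2.2 Optimality, and the Probit model

For $F\in\{\Lambda,\Phi\}$, let $\mathcal A_F(\epsilon)$ be the set of functions $F\circ f$, with $f$ finite and concave, such that $\|F\circ f-F\circ\eta\|\ge\epsilon$ for every affine $\eta$. Put
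$$
\epsilon_n^\Lambda=n^{-1/4},\qquad \epsilon_n^\Phi=\min\left\{1,\ n^{-1/4}\Big(\frac{d}{\log^2n}\Big)^{1/8}\right\}.
$$

**Theorem 5.** *Let $X\sim N(0,I_d)$, $F\in\{\Lambda,\Phi\}$ and $p_0(x)=F(x_1/2)$. There is an absolute constant $C_0$ with the following property. For every $\beta>0$ there is $c>0$ such that, for all large $n$, all $d\ge C_0\log^2n$ and every test $\psi$ based on $n$ observations,*
$$
\inf_{p\in\mathcal A_F(c\,\epsilon_n^F)}\mathbb E_p\psi\le\mathbb E_{p_0}\psi+\beta .
$$

The bound applies even when the covariate law and the null parameter are known. For the Probit model with $d\ge n^2\log^2n$, every test is nearly powerless against some concave alternative at a fixed distance. For the Logit model, the bound matches Theorem 4.

**Corollary 1.** *Let $X\sim N(0,I_d)$, $K\ge2$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. Let the null consist of the linear Logit models that satisfy Assumption 2.3 and have at most $k$ nonzero slopes, where $1\le k\le d$. Suppose that $d\ge C_0\log^2n$ and $k\log(dn)=o(\sqrt n)$. Then the smallest distance from $\mathcal L$ at which a test of asymptotic level $\alpha$ can have power $1-\beta$ uniformly over $\mathcal S$ is of order $n^{-1/4}$. The test of Section 2.3 attains this order.*

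Sparsity is used only to estimate the null model, and $k=d$ is allowed when $d\log n=o(\sqrt n)$.

### 3.3 Inference on treatment effects

Let $Y(0),Y(1)\in\{0,1\}$ be potential outcomes and $Y=Y(D)$. Put $\mu_j(x)=\mathbb P(Y(j)=1\mid X=x)$ and $ATE=\mathbb E[Y(1)-Y(0)]$. The training sample now supplies affine indices $\tilde\eta,\tilde\zeta_0,\tilde\zeta_1$ for $p,\mu_0,\mu_1$. For $\vartheta\in\Theta^3$, let $q,m_0,m_1$ be the three rescaled Logit fits, and set
$$
\phi_1=\frac{D(Y-m_1)}{q},\qquad \phi_0=\frac{(1-D)(Y-m_0)}{1-q}.
$$
With $\mathbb P_n$ the sample mean, define
$$
\tau_n(\vartheta)=\mathbb P_n[m_1-m_0+\phi_1-\phi_0],
$$
$$
\Delta_n(\vartheta)=\sup_u\big|\mathbb P_n[(D-q)1\{q\le u\}]\big|+\left|\mathbb P_n\frac{D-q}{q^2(1-q)^2}\right|+\sum_{j=0}^1\sup_u\big|\mathbb P_n[\phi_j1\{m_j\le u\}]\big| .
$$
The first is the doubly robust estimator of Robins et al. (1994). The second is a sum of one-dimensional calibration statistics. Let $\hat\tau_n$ and $\hat\Delta_n$ be their values at a minimizer of $\Delta_n$.

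**Assumption 3.1.** $(Y(0),Y(1))$ is independent of $D$ given $X$. The functions $p,\mu_0,\mu_1$ belong to $\mathcal S$. Assumption 2.3 holds for $\tilde\eta$, $\tilde\zeta_0$ and $\tilde\zeta_1$.

**Theorem 6.** *Under Assumption 3.1 there is a constant $C$, depending only on $K$, such that the following hold.*

*(i) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
|\hat\tau_n-ATE|\le C\Big(\hat\Delta_n+\frac1{\alpha\sqrt n}\Big).
$$

*(ii) If $p,\mu_0,\mu_1\in\mathcal L$ and each trained index is within $r_n\le1/(2K^2)$ of the true index in $\|\cdot\|$, then $\mathbb E\hat\Delta_n\le C(r_n^2+n^{-1/2})$.*

The interval in (i) is valid even if all three models are wrong. By (ii), it has length $O_p(n^{-1/2})$ when they are right and are estimated at the rate $n^{-1/4}$.

## 4 Analytical illustrations

Four exact examples show what the assumptions do. Unless stated otherwise, the covariates are independent standard normals.

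*The link.* The Probit model $\Phi(x_1)$ is exactly calibrated for $p=\Phi(\sqrt2x_1+x_2)$, an instance of the example in Sant'Anna and Song (2019). For $p=\Lambda(x_1+\sigma x_2)$ and $q=\Lambda(x_1)$, Taylor's theorem gives $\delta(p,q)\le\sigma^2/20$, while $\|p-q\|$ is of order $\sigma$ as $\sigma\to0$. The exponent in (2.1) is therefore sharp.

*The variance of the index.* The constant fit $q=\mathbb E D$ is always calibrated. The lower bound on $\operatorname{Var}\eta(X)$ cannot be dropped.

*The covariate law.* Let $\mathbb P(D=1)=1/2$ and $X\mid D\sim N((D,D)',I_2)$. Then $X$ is log-concave, $p=\Lambda(x_1+x_2-1)$, and $q=\Lambda(x_1-1/2)$ is calibrated. For general log-concave covariates, unweighted calibration cannot replace the balance conditions of Theorem 1.

*Shape and overlap.* Let
$$
H=\sum_{j\ge1}\frac{X_{4j-2}X_{4j-1}+X_{4j}X_{4j+1}}{j-1/2}.
$$
Its characteristic function is $\prod_j\{1+s^2/(j-1/2)^2\}^{-1}=1/\cosh(\pi s)$. The logistic law has characteristic function $\pi s/\sinh(\pi s)$, and the product of the two is $2\pi s/\sinh(2\pi s)$. Hence $\mathbb E\Lambda(2t+H)=\Lambda(t)$, so $H$ has one of the bridge distributions of Wang and Louis (2003).

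Truncating the series gives quadratic log-odds for which $q=\Lambda(x_1)$ has calibration error tending to zero and mean squared error bounded away from zero. Some restriction on $p$ is thus necessary. Moreover, $H$ has a log-concave density proportional to $1/\cosh(y/2)$. Treating $H$ itself as a second covariate shows that Theorem 1 fails without its moment condition.

Small interactions, on the other hand, are detected whatever their signs and number.

**Proposition 1.** *Let Assumption 2.3 hold, and let $p=\Lambda\circ f$ with $f$ a polynomial of degree at most $J\ge1$. There are $c,C>0$, depending only on $K$ and $J$, such that $\|f-\eta\|\le c$ implies $\|p-q\|^2\le C\delta(p,q)$.*

## 5 Conclusion

For a linear Logit model with Gaussian covariates, a one-dimensional calibration check bounds the full approximation error over all concave and convex log-odds. This gives a minimax optimal specification test, and treatment effect intervals whose validity does not rest on an assumed convergence rate. No test for the Probit model has the same dimension-free guarantee.

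Three questions remain open. The first is the best constant in (2.1). Our proof uses the far tail of the index and makes no attempt to keep the constant small. The second is whether the Probit lower bound is attained. The third is how much knowledge of the covariate law is needed, given that the third example in Section 4 limits what unweighted calibration can do.

## Appendix A: Mathematical Proofs

Constants $c,C>0$ may change from line to line and depend only on the quantities named in the statement being proved. The variable $Z$ is standard normal. We use three classical results.

**(P)** (Prékopa, 1973.) If $V$ is log-concave and $g(s,v)\ge0$ is jointly log-concave, then $M(s)=\mathbb Eg(s,V)$ satisfies $M(\lambda s+(1-\lambda)s')\ge M(s)^\lambda M(s')^{1-\lambda}$ for $0<\lambda<1$. By truncation, infinite values are allowed, with $0\cdot\infty=0$.

**(E)** (Ehrhard, 1983.) Let $W$ be Gaussian and $A,A'$ convex, with $\mathbb P(W\in A)\ge\Phi(z)$ and $\mathbb P(W\in A')\ge\Phi(z')$. Then $\mathbb P(W\in\lambda A+(1-\lambda)A')\ge\Phi(\lambda z+(1-\lambda)z')$ for $0<\lambda<1$.

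**(N)** (Nelson, 1973.) If $Z,Z'$ are jointly standard normal with correlation $\rho$, then $\mathbb E[g(Z)g(Z')]\le(\mathbb E|g(Z)|^{1+|\rho|})^{2/(1+|\rho|)}$. A polynomial $U$ of degree $J$ in a Gaussian vector satisfies $\mathbb E|U|^3\le2^{3J/2}(\mathbb EU^2)^{3/2}$.

We begin with four auxiliary lemmas. For $p=\Lambda\circ f$ and $q=\Lambda\circ\eta$, write $U=f-\eta$.

**Lemma A.1.** *Wherever $f<\infty$,*
$$
e^U=1+\frac{p-q}{q(1-q)}+\chi,\qquad\text{where}\qquad \frac{(p-q)^2}{q(1-q)}\le\chi\le e^{\eta}(e^U-1)^2 .
$$

**Proof.** Put $y=e^U-1\ge-1$. Then $1-p=(1-q)/(1+qy)$ and $(p-q)/\{q(1-q)\}=y/(1+qy)$. Hence
$$
\chi=\frac{qy^2}{1+qy}=\frac{(p-q)^2}{q(1-q)(1-p)} .
$$
Now use $1+qy\ge1-q$ and $1-p\le1$. $\square$

The next lemma uses a standard extrapolation argument for log-concave tails.

**Lemma A.2.** *Let $V$ be log-concave and $U$ concave, with $\mathbb Ee^{2U(V)}\le A$. Then $\mathbb E(e^{U(V)}-1)^2\le C\,\mathbb E\min\{U(V)^2,1\}$, with $C$ depending only on $A$.*

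**Proof.** Write $U$ for $U(V)$ and put $\rho^2=\mathbb E\min\{U^2,1\}$. The left side is at most $A+1$ and vanishes if $\rho=0$, so assume $0<\rho\le1/12$. By Markov's inequality, $\mathbb P(|U|\ge3\rho)\le1/9$.

By (P), $y\mapsto\mathbb P(U\ge y)$ is log-concave. It is at least $8/9$ at $-3\rho$ and at most $1/9$ at $3\rho$. Therefore, for $y\ge3\rho$,
$$
\mathbb P(U\ge y)\le\tfrac19\,8^{-(y-3\rho)/(6\rho)}\le e^{-y/(3\rho)} .
$$
With $\mathcal E$ standard exponential, this gives
$$
\mathbb E[e^{2U}1\{U\ge1\}]\le\mathbb E[e^{6\rho\mathcal E}1\{3\rho\mathcal E\ge1\}]\le9\rho^2\,\mathbb E[\mathcal E^2e^{\mathcal E/2}]=144\rho^2 .
$$
On $\{U<1\}$ we have $(e^U-1)^2\le3\min\{U^2,1\}$. $\square$

Under Assumption 2.3, put $T=\eta(X)$, $\gamma=\operatorname{Cov}(X,T)/\operatorname{Var}T$ and $W=X-T\gamma$. Then $W$ is Gaussian and independent of $T$, and $\eta(W+t\gamma)=t$. Let $G(t)=\mathbb Ep(W+t\gamma)$ and $\delta=\delta(p,q)$.

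**Lemma A.3.** *Let Assumption 2.3 hold. For an interval $I\subset[-N,N]$ and a $C^1$ function $a$ on $I$,*
$$
\Big|\int_Ia(t)\{G(t)-\Lambda(t)\}\,dt\Big|\le C\delta\,\sup_I(|a|+|a'|),
$$
*with $C$ depending only on $K$ and $N$.*

**Proof.** Let $h_T$ be the density of $T$. The function $Q(t)=\int_{-\infty}^t(G-\Lambda)h_T$ is bounded by $\delta$ in absolute value. The integral equals $\int_I(a/h_T)\,dQ$. Integrate by parts. $\square$

The fourth lemma shows that calibration implies the overlap condition of Theorem 1. Ehrhard's inequality was used in a related way, to obtain one-sided Gaussian tails, by Paouris and Valettas (2018).

**Lemma A.4.** *Let Assumption 2.3 hold and let $f$ be concave. There are $\delta_0=\delta_0(K)>0$ and an absolute constant $B_0$ such that $\delta\le\delta_0$ implies $\sup_{|t|\le1}\mathbb Ee^{2f(W+t\gamma)}\le B_0$.*

**Proof.** Apply Lemma A.3 with $a=1$. For small $\delta_0$ there are $t_1\in[-3,-2]$, $t_2\in[2,3]$ and $t_3\in[-200,-199]$ with
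$$
G(t_1)<1/4,\qquad G(t_2)>7/8,\qquad G(t_3)\ge e^{-200}/2 .
$$
By (E) and the concavity of $f$, the set
$$
\mathcal C=\{(t,y,z)\in\mathbb R^3:\ \Phi(z)\le\mathbb P(f(W+t\gamma)\ge y)\}
$$
is convex. If $\xi$ is standard logistic and independent of $Z$, then $G(t)=\mathbb P((t,\xi,Z)\in\mathcal C)$. In particular, $\mathcal C$ is nonempty.

Since $\mathbb P(f(W+t_1\gamma)\ge0)\le2G(t_1)<1/2$, the point $(t_1,0,0)$ is not in $\mathcal C$. By separation, there is a nonzero $(a_0,a_1,a_2)$ with
$$
a_1y+a_2z\le a_0(t-t_1)\quad\text{on }\mathcal C .
$$
Decreasing $y$ or $z$ preserves membership of $\mathcal C$, so $a_1,a_2\ge0$. Moreover,
$$
G(t)\le\mathbb P\big(a_1\xi+a_2Z\le a_0(t-t_1)\big). \tag{A.1}
$$
If $a_0\le0$, then (A.1) gives $G(t_2)\le1/2$, a contradiction. So we may take $a_0=1$.

At $t_2$, (A.1) gives $1/8>\mathbb P(a_1\xi+a_2Z>6)\ge\frac12\mathbb P(a_2Z>6)$, and hence $a_2\le9$. Suppose that $a_1\le1/4$. Then $\mathbb Ee^{-2a_1\xi}\le\pi/2<2$, and Markov's inequality in (A.1) yields
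$$
G(t_3)\le2e^{2(t_3-t_1)}e^{2a_2^2}\le2e^{-392+162}<e^{-200}/2 .
$$
This is a contradiction, so $a_1>1/4$. For $|t|\le1$ and $y\ge0$ we conclude that
$$
\mathbb P(f(W+t\gamma)\ge y)=\mathbb P((t,y,Z)\in\mathcal C)\le\mathbb P(y\le16+36|Z|).
$$
Take $B_0=\mathbb Ee^{32+72|Z|}$. $\square$

We now prove the main results.

**Proof of Theorem 1.** Replacing $(p,\eta,\gamma)$ by $(1-p,-\eta,-\gamma)$ turns $b(s)$ into $-b(-s)$, so we may assume that $f$ is concave. For real $t$ and $j=1,2$, define
$$
M_j(t)=\mathbb Ee^{jU(V+t\gamma)},\qquad R(t)=\mathbb E\chi(V+t\gamma),\qquad S(t)=\mathbb E(e^{U(V+t\gamma)}-1)^2 .
$$
By (P), $M_1$ and $M_2$ are log-concave. By Lemma A.1,
$$
M_1=1+b+R,\qquad M_2=1+2b+2R+S,\qquad 0\le R(t)\le e^{L+t}S(t). \tag{A.2}
$$
Fix $s>0$ and let $\beta=\max_{|j|\le2}|b(js)|$. Since $\chi\ge4(p-q)^2$, it suffices to prove that, for all $s\ge s_0$,
$$
R(0)\le C\beta . \tag{A.3}
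$$
We use $M_2$ to pass from $0$ to $-s$, gain a factor $e^{-s}$ from (A.2), and use $M_1$ to return to $0$. No constant below depends on $s$.

Assumption 2.2 gives $M_2(0)\le e^{2L}B$. Thus $R(0)\le C$, and we may assume $\beta\le1/4$. Where $|\eta|\le L$ we have $|p-q|\ge\Lambda'(L+1)\min\{|U|,1\}$. Lemma A.2 therefore gives $S(0)\le CR(0)$, and so
$$
M_2(0)-1\le C\{\beta+R(0)\}.
$$
We use the following elementary fact. If $0\le x\le A$, $\min\{y,w\}\ge1-2\beta$ and $yw\le x^2$, then
$$
w\le2A^2\qquad\text{and}\qquad w-1\le\frac{x^2-y}{y}\le2(A+1)(x-1)_++4\beta . \tag{A.4}
$$

First apply (A.4) to $M_2(s)M_2(-s)\le M_2(0)^2$. Both factors are at least $1-2\beta$ by (A.2). We obtain $M_2(-s)\le C$ and
$$
S(-s)\le M_2(-s)-1+2\beta\le C\{\beta+R(0)\}.
$$
By the last part of (A.2), $R(-s)\le Ce^{-s}\{\beta+R(0)\}$.

Next apply (A.4) to $M_1(-2s)M_1(0)\le M_1(-s)^2$. Here $M_1(-s)\le M_2(-s)^{1/2}\le C$ and $M_1(-s)-1\le\beta+R(-s)$. We obtain
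$$
R(0)\le M_1(0)-1+\beta\le C\{\beta+R(-s)\}\le C\beta+C_1e^{-s}R(0),
$$
with $C_1$ depending only on $L$ and $B$. Choosing $s_0>0$ with $C_1e^{-s_0}\le1/2$ proves (A.3). $\square$

**Proof of Theorem 2.** Replacing $(p,\eta)$ by $(1-p,-\eta)$ at most doubles $\delta$, so assume that $f$ is concave. The left sides of (2.1) and (2.2) are bounded in terms of $K$. We may therefore assume that $\delta$ is below any given positive constant depending on $K$.

Let $V=W+T'\gamma$, where $T'$ is uniform on $[-1,1]$ and independent of $W$. Since $(1-p)^{-1}=1+e^f$, Lemma A.4 shows that Assumption 2.2 holds with $L=1$ and $B=2+2B_0$. Thus $s_0$ is an absolute constant. Moreover,
$$
b(s)=\frac12\int_{s-1}^{s+1}\frac{G(t)-\Lambda(t)}{\Lambda'(t)}\,dt ,
$$
so $\max_{|j|\le2}|b(js_0)|\le C\delta$ by Lemma A.3. By (A.3),
$$
\int_{-1}^1\mathbb E\chi(W+t\gamma)\,dt\le C\delta . \tag{A.5}
$$

It remains to pass from $[-1,1]$ to the whole line. Let $m(t)=\mathbb Ee^{U(W+t\gamma)}$, which is log-concave by (P). By Lemmas A.1 and A.3 and by (A.5), $|\int_I(m-1)|\le C\delta$ for every interval $I\subset[-1,1]$. Hence there are $t'\in[-1,-2/3]$ and $t''\in[-1/3,0]$ with $m(t')\ge1-C\delta$ and $m(t'')\le1+C\delta$.

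For $t\ge0$, put $\lambda=(t''-t')/(t-t')\ge1/\{3(1+t)\}$. Then $m(t)^\lambda m(t')^{1-\lambda}\le m(t'')$, so
$$
m(t)\le\Big(\frac{1+C\delta}{1-C\delta}\Big)^{3(1+t)} .
$$
The symmetric argument applies for $t\le0$. Thus $m(t)\le e^{C\delta(1+|t|)}$ for all $t$.

Finally, let $w=1$ or $w=\{q(1-q)\}^{-2}$, both of which are functions of $T$. By Lemma A.1,
$$
\mathbb E[w(p-q)^2]\le\mathbb E[wq(1-q)\chi]=\mathbb E\big[wq(1-q)\{m(T)-1\}\big]-\mathbb E[w(p-q)].
$$
Since $wq(1-q)\le4e^{|T|}$ and $T$ is Gaussian, the first term on the right is at most $C\delta$. For $w=1$ the second is at most $\delta$ in absolute value, which gives (2.1). The other choice of $w$ gives (2.2). $\square$

**Proof of Theorem 3.** By Gaussianity, $\bar\eta=\mathbb E[\eta^*\mid\tilde\eta]=\vartheta_1+\vartheta_2\tilde\eta$ for some $\vartheta$. From $\|\bar\eta-\tilde\eta\|\le r_n$ we get $|\vartheta_2-1|\le Kr_n\le1/2$ and $|\vartheta_1|\le(1+K^2)r_n\le1$. Thus $\vartheta\in\Theta$.

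The residual $\eta^*-\bar\eta$ is centred and independent of $\tilde\eta$, with variance at most $r_n^2$. Since $|\Lambda''|\le1/10$,
$$
\big|\mathbb E[D\mid\tilde\eta]-q_\vartheta\big|\le r_n^2/20 . \tag{A.6}
$$
Condition on the values $\tilde\eta(X_i)$ and order the observations by them. The variables $D_i-\mathbb E[D_i\mid\tilde\eta(X_i)]$ are independent and centred, each with range of length one. By the maximal form of Hoeffding's (1963) inequality, some partial sum exceeds $x\sqrt n$ in absolute value with probability at most $2e^{-2x^2}$. Combine this with (A.6). $\square$

**Proof of Theorem 4.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function has uniform error above $x/\sqrt n$ with probability at most $2e^{-2x^2}$. Apply it to $\tilde\eta(X)$, and to the variable equal to $\tilde\eta(X)$ when $D=1$ and to $+\infty$ otherwise.

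The function $q_\vartheta1\{\tilde\eta\le t\}=\int_0^11\{q_\vartheta>v,\ \tilde\eta\le t\}\,dv$ is an average of indicators of intervals in $\tilde\eta$. Hence, with probability at least $1-4e^{-2x^2}$,
$$
\sup_{\vartheta,t}\big|(\mathbb P_n-\mathbb E)[(D-q_\vartheta)1\{\tilde\eta\le t\}]\big|\le3x/\sqrt n .
$$
On this event $\delta(p,\hat q)\le(KS_n+3x)/\sqrt n$. Every $q_\vartheta$ satisfies Assumption 2.3 with $2K+1$ in place of $K$, so Theorem 2 gives (3.1). The last claim follows because $\hat q\in\mathcal L$. $\square$

**Proof of Theorem 5.** We construct a random concave alternative that is far from every linear model, but whose average law is close to the null.

Put $\ell=10\log n$ and $\pi_0=e^{-\ell}$. Define $z_0$ by $\mathbb P(|Z|>z_0)=\pi_0$. Let
$$
m=\min\{d-1,\lceil n^2\ell^2\rceil\},\qquad\omega=\ell/\sqrt m,\qquad h(z)=z_0(|z|-z_0)_+ .
$$
Then $\omega\ge1/(2n)$, and $\omega$ is below any given absolute constant once $C_0$ and $n$ are large. Given $|Z|>z_0$, the variable $h(Z)$ has density proportional to $\exp\{-y-y^2/(2z_0^2)\}$ on $y>0$. Its moments $\nu_j$, $j\le8$, therefore lie between positive absolute constants.

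For a small $c_0\le1/2$, set
$$
\begin{array}{llll}
\text{Logit:}&\epsilon=c_0n^{-1/4},&\kappa=1,&a=1;\\
\text{Probit:}&\epsilon=c_0(n\omega)^{-1/4},&\kappa=\sqrt\omega,&a=\sqrt{1+\epsilon^2}.
\end{array}
$$
In both cases $\epsilon\le1$, $\epsilon$ is of the order of $c_0\epsilon_n^F$, and $\lambda=\epsilon^2/(\kappa^2\nu_2)\le Cn$.

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^m$, and let $\Pi$ be a Poisson process with mean measure $(\lambda/\pi_0)\sigma$. In this proof, $T=X_1/2$ and $W=(X_2,\dots,X_{m+1})'$. Define
$$
\xi(w)=\kappa\Big(\sum_{u\in\Pi}h(u'w)-\lambda\nu_1\Big),\qquad p_\Pi(X)=F(aT-\xi(W)).
$$
The function $\xi$ is finite, convex and even. Put $g_j(w)=\pi_0^{-1}\int h(u'w)^j\,d\sigma(u)$. For fixed $w$, the cumulants of $\xi(w)$ are
$$
c_1(w)=\kappa\lambda\{g_1(w)-\nu_1\},\qquad c_j(w)=\kappa^j\lambda g_j(w)\quad(j\ge2).
$$

*Step 1: the cumulants are nearly constant.* Clearly $\mathbb Eg_j(W)=\nu_j$. We claim that
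$$
\operatorname{Var}g_j(W)\le C\omega^2,\qquad j\le4. \tag{A.7}
$$
Let $\Gamma(\rho)$ be the covariance of $h(Z)^j$ and $h(Z')^j$ at correlation $\rho$. Then $\operatorname{Var}g_j(W)=\pi_0^{-2}\,\mathbb E\Gamma(u'v)$, with $u,v$ independent draws from $\sigma$.

By (N), $\Gamma(\rho)\le C\pi_0^{2/(1+|\rho|)}\le C\pi_0^2e^{2\ell|\rho|}$. Since $h$ is even, the Hermite expansion writes $\Gamma$ as a power series in $\rho^2$ with nonnegative coefficients and no constant term. Thus $\Gamma(\rho)\le\ell^2\rho^2\,\Gamma(1/\ell)$ for $|\rho|\le1/\ell$. Together these bounds give
$$
\Gamma(\rho)\le C\pi_0^2\,\ell^2\rho^2\cosh(2\ell\rho)\qquad\text{for all }\rho .
$$
The even moments of $u'v$ are at most those of $Z/\sqrt m$. The variance is therefore at most $C\omega^2\,\mathbb E[Z^2\cosh(2\omega Z)]$, which proves (A.7).

*Step 2: the average score is close to $p_0$.* Let $\bar p(x)$ be the mean of $p_\Pi(x)$ over $\Pi$. Fix $(t,w)$ and put $g(y)=F(at-y)$. Let $(\xi_s)_{0\le s\le1}$ be the compound Poisson process with drift for which $\xi_1$ has the law of $\xi(w)$, independent of $Z$. Its jump measure $\nu$ lives on $[0,\infty)$ and has second and third moments $c_2(w)$ and $c_3(w)$. With $Y_s=\xi_s+\epsilon\sqrt{1-s}\,Z$,
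$$
\frac{d}{ds}\mathbb Eg(Y_s)=\mathbb E\Big[c_1g'(Y_s)+\int\{g(Y_s+y)-g(Y_s)-yg'(Y_s)\}\,d\nu(y)-\frac{\epsilon^2}2g''(Y_s)\Big].
$$
The first three derivatives of $F$ are bounded. Taylor's theorem therefore gives, uniformly in $t$,
$$
|\bar p(x)-\mathbb EF(at+\epsilon Z)|\le C\{|c_1(w)|+|c_2(w)-\epsilon^2|+c_3(w)\}.
$$
By (A.7), the right side has $L^2$ norm at most $C\epsilon^2(\omega/\kappa+\kappa)\le Cc_0^2/\sqrt n$.

For the Probit link, $\mathbb EF(at+\epsilon Z)=F(t)$ exactly. For the Logit link, the two differ by at most $\epsilon^2=c_0^2/\sqrt n$. In both cases $\mathbb E[1/\{F(T)(1-F(T))\}]<\infty$, because $\operatorname{Var}T=1/4$. As $T$ and $W$ are independent,
$$
\mathbb E\left[\frac{(\bar p-p_0)^2}{p_0(1-p_0)}\right]\le\frac{Cc_0^4}n .
$$
This is the $\chi^2$ divergence for one observation, and it bounds the Kullback–Leibler divergence. By Pinsker's inequality, samples of size $n$ from $\bar p$ and from $p_0$ are within $Cc_0^2$ in total variation.

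*Step 3: different observations see independent processes.* Take $N$ independent covariate vectors, and put $A_i=\{u:|u'W_i|>z_0\}$. The value $\xi(W_i)$ depends on $\Pi$ only through $\Pi\cap A_i$. Let $O=\bigcup_{i<j}(A_i\cap A_j)$, so that $\mathbb E\sigma(O)\le\binom N2\pi_0^2$.

For each $i$, replace $\Pi$ on $O$ by a separate independent copy. Given the covariates, the $N$ resulting processes, restricted to $A_1,\dots,A_N$ respectively, are independent and have the correct marginal laws. They all agree with $\Pi$ unless one of the $N+1$ processes has a point in $O$. This has probability at most
$$
(N+1)(\lambda/\pi_0)\,\mathbb E\sigma(O)\le CN^3n^{-9}. \tag{A.8}
$$
Take $N=n$. The law of the data, averaged over $\Pi$, is then within $Cn^{-6}$ in total variation of that of a random sample from $\bar p$.

*Step 4: the alternatives are separated.* Put
$$
\Psi(y,y')=\tfrac12\,\mathbb E\{F(aT-y)-F(aT-y')\}^2,\qquad Q=\mathbb E[\Psi(\xi(W_1),\xi(W_2))\mid\Pi].
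$$
Thus $Q$ is the squared distance from $p_\Pi$ to the functions of $X_1$. Let $Q_0$ be the mean of $\Psi$ at two independent copies of $\xi(W)$. By (A.8) with $N=2$ and $N=4$, $\mathbb E(Q-Q_0)^2\le Cn^{-9}$. By the law of total variance, $Q_0\ge\mathbb E\operatorname{Var}(p_\Pi(X)\mid X)$.

By (A.7), there is a set of $w$ of probability at least $1/2$ on which
$$
|c_1|\le C,\qquad\epsilon^2/2\le c_2\le2\epsilon^2,\qquad c_4\le C\epsilon^2 .
$$
Fix such a $w$, and let $\zeta,\zeta'$ be independent copies of $\xi(w)-c_1(w)$. Then $\mathbb E(\zeta-\zeta')^2\ge\epsilon^2$ and $\mathbb E\zeta^4=c_4+3c_2^2\le C\epsilon^2$. For a large absolute constant $L_0$,
$$
\mathbb E\big[(\zeta-\zeta')^21\{|\zeta|,|\zeta'|\le L_0\}\big]\ge\epsilon^2-C\epsilon^2/L_0^2\ge\epsilon^2/2 .
$$
Since $F'$ is bounded below on compact sets, $\operatorname{Var}F(at-\xi(w))\ge c\epsilon^2$ for $|t|\le1$. Hence $Q_0\ge c\epsilon^2$. As $\epsilon^2\ge c_0^2/\sqrt n$, Chebyshev's inequality gives $Q\ge c\epsilon^2$ with probability $1-o(1)$, uniformly in $d$.

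Now let $q=F\circ\eta$ with $\eta$ affine. Put $q^-(x)=q(x_1,-x_2,\dots,-x_d)$ and $q^0(x)=q(x_1,0,\dots,0)$. The function $q^0$ lies between $q$ and $q^-$, and $p_\Pi$ is invariant under this reflection. Therefore
$$
Q\le\|p_\Pi-q^0\|^2\le\|p_\Pi-q\|^2+\|p_\Pi-q^-\|^2=2\|p_\Pi-q\|^2 .
$$
So $p_\Pi\in\mathcal A_F(c\epsilon)$ with probability $1-o(1)$. By Steps 2 and 3, the average of $\mathbb E_{p_\Pi}\psi$ over $\Pi$ is at most $\mathbb E_{p_0}\psi+Cc_0^2+o(1)$. Choosing $c_0$ with $Cc_0^2\le\beta/2$ completes the proof. $\square$

**Proof of Corollary 1.** The null contains $\Lambda(x_1/2)$, so Theorem 5 gives the lower bound.

For the upper bound, use $n$ observations for training and $n$ for testing. The null indices have an $n^{-1/2}$-net in $\|\cdot\|$, consisting of null indices, with at most $\exp\{Ck\log(dn)\}$ elements. Let $\tilde\eta$ maximize the training likelihood over this net. It always satisfies Assumption 2.3, so Theorem 4 gives the power.

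To control size, note that any two null indices satisfy $\|\Lambda\circ\eta-\Lambda\circ\eta^*\|\ge c\|\eta-\eta^*\|$. Indeed, both are bounded by a constant depending on $K$ outside an event of probability at most $1/12$. By Cauchy–Schwarz and $\mathbb E(\eta-\eta^*)^4\le3\|\eta-\eta^*\|^4$, that event carries at most half of $\|\eta-\eta^*\|^2$.

Under $\eta^*$, the square root of the likelihood ratio of $\eta$ to $\eta^*$ therefore has mean at most $\exp(-cn\|\eta-\eta^*\|^2)$. The sample law at the net point nearest to $\eta^*$ has bounded Kullback–Leibler divergence from the truth, so its log-likelihood ratio is $O_p(1)$. Markov's inequality and a union bound give $r_n^2=O_p(k\log(dn)/n)=o_p(n^{-1/2})$, uniformly over the null. Apply Theorem 3. $\square$

**Proof of Theorem 6.** Let $\tau(\vartheta)$ and $\Delta(\vartheta)$ be defined with $\mathbb E$ in place of $\mathbb P_n$. Fix $\vartheta$, and write
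$$
\rho=\left\|\frac{p-q}{q(1-q)}\right\|,\qquad e_j=\|\mu_j-m_j\| .
$$
By (2.2), $\rho^2\le C\Delta$. Unconfoundedness gives
$$
\mathbb E[\phi_1\mid X]=(\mu_1-m_1)\Big(1+\frac{p-q}q\Big),\qquad
\mathbb E[\phi_0\mid X]=(\mu_0-m_0)\Big(1-\frac{p-q}{1-q}\Big). \tag{A.9}
$$
By Cauchy–Schwarz, $\delta(\mu_j,m_j)\le\Delta+\rho e_j$. Applying (2.1) to $(\mu_j,m_j)$ gives $e_j^2\le C(\Delta+\rho e_j)$, and so $e_j^2\le C\Delta$. By (A.9) again,
$$
|\tau(\vartheta)-ATE|\le\rho(e_0+e_1)\le C\Delta(\vartheta)\qquad\text{for all }\vartheta\in\Theta^3. \tag{A.10}
$$

Each function averaged in $\tau_n$ or $\Delta_n$ is a function $g_\vartheta$, possibly multiplied by the indicator that one trained index is at most $t$. Both $|g_\vartheta|$ and its Lipschitz constant in $\vartheta$ are bounded by
$$
\bar g=C(1+|\tilde\eta|+|\tilde\zeta_0|+|\tilde\zeta_1|)\,e^{4|\tilde\eta|},\qquad\text{and}\qquad\|\bar g\|\le C .
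$$
Under any finitely supported law, the $L^2$ covering numbers of these classes at radius $\epsilon$ times the norm of $\bar g$ are therefore at most $C\epsilon^{-8}$. The uniform entropy bound of van der Vaart and Wellner (1996, Theorem 2.14.1) yields
$$
\mathbb E\sup_\vartheta\big\{|\tau_n(\vartheta)-\tau(\vartheta)|+|\Delta_n(\vartheta)-\Delta(\vartheta)|\big\}\le C/\sqrt n . \tag{A.11}
$$
Part (i) follows from (A.10), (A.11) and Markov's inequality.

For (ii), choose the three rescalings as in the proof of Theorem 3. By (A.6), the first two terms of $\Delta$ and both $\delta(\mu_j,m_j)$ are at most $Cr_n^2$. Also $e_j\le r_n/4$, and $\rho\le Cr_n$ because the residual index is independent of $q$. By (A.9), $\Delta\le Cr_n^2$ at this $\vartheta$. Now use (A.11) and the definition of $\hat\Delta_n$. $\square$

**Proof of Proposition 1.** The ratio $\Lambda''/\Lambda'=-\tanh(t/2)$ is not a rational function. Hence the functions $t^i\Lambda'(t)$, $0\le i\le J$, and $t^j\Lambda''(t)$, $0\le j\le2J$, are linearly independent on $[-1,1]$. Inverting their Gram matrix gives a linear combination $a$, with bounded $C^1$ norm, such that
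$$
\int_{-1}^1a(t)\,t^i\Lambda'(t)\,dt=0,\qquad\int_{-1}^1a(t)\,t^j\Lambda''(t)\,dt=2\,\mathbb ET^j
$$
for all these $i$ and $j$, where $T=\eta(X)$.

The conditional moments $\mathbb E[U\mid T=t]$ and $\mathbb E[U^2\mid T=t]$ are polynomials of degrees at most $J$ and $2J$. The density of $T$ is bounded below on $[-1,1]$. Expanding $\Lambda(t+U)$ to second order and using (N),
$$
\Big|\int_{-1}^1a\,(G-\Lambda)\,dt-\|U\|^2\Big|\le C\,\mathbb E|U|^3\le C\|U\|^3 .
$$
When $\|U\|$ is small enough, Lemma A.3 gives $\|U\|^2\le C\delta$. Finally, $|p-q|\le|U|/4$. $\square$
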